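# A Randomized Fixed-Parameter Algorithm for the k-Cardinality Tree Problem with Few Troughs and Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-cardinality tree problem asks for a lightest subtree with exactly $k$ edges. Blum and Ehrgott solved its node-weighted version on graphs with a single trough, that is, a single local minimum of the weights. They proposed the number $t$ of troughs as an explanation of the difficulty of an instance. We prove that the superpolynomial part of the running time can indeed be confined to $t$, provided the weights are polynomially bounded integers and randomization is allowed. For $n$ nodes and integer weights between $0$ and $W$, an optimal tree is found with high probability in time $t^{O(t)}n^{O(1)}W\log^{O(1)}W$, for every $k$. For arbitrary integer weights we give a deterministic algorithm with running time $t^{O(t)}n^{O(\log n)}\log^{O(1)}W$. Both results also hold for the edge-weighted problem (k-MST). There, if the weights are distinct, $t$ is the number of components of the nearest-neighbour graph.

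## 1 Introduction and Mathematical Formulation

### 1.1 The Problem

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Let $w:V\cup E\to\{0,1,\dots,W\}$, where $W\ge 2$, and let $1\le k\le n-1$. A *k-cardinality tree* is a subtree of $G$ with $k$ edges, and hence with $K:=k+1$ nodes. We seek one that minimizes

$$w(T):=\sum_{v\in V(T)}w(v)+\sum_{e\in E(T)}w(e).\tag{1}$$

The *node-weighted* problem is the case in which all edge weights vanish. The *edge-weighted* problem, also called k-MST, is the case in which all node weights vanish. Applications include oil-field leasing and facility layout, see [3].

### 1.2 NP-Hardness

Both versions are NP-hard [8], [9], [16]. The node-weighted version remains so on grid graphs [19], and the edge-weighted version remains so with weights in $\{1,2,3\}$ [16]. Polynomial algorithms are known for restricted graphs. Examples are trees [8], interval graphs and co-graphs in the node-weighted case [19], and graphs of bounded tree-width in the edge-weighted case [16].

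### 1.3 Algorithms

For edge weights, Garg [11] obtained a 2-approximation, and a recent preprint [21] lowers the factor to 1.94281. For node weights, the known guarantees are $O(\log n)$ in general (see [14], [5]) and $4+\varepsilon$ on planar graphs [5]. Metaheuristics were developed in [3] and [4].

Among exact methods, colour coding [1] takes time $2^{O(k)}$ times a polynomial, so it requires small $k$. Gaspers [12] treats the node-weighted problem by monotone local search. Hajiaghayi and Mittal [13] reach time $2^{o(n)}$ for weights of at most $n^{1-\delta}$ bits. None of these bounds takes advantage of how the weights are arranged on the graph.

### 1.4 The Number of Troughs

Blum and Ehrgott [3] call a connected set of nodes of equal weight a *trough* if all its neighbours are heavier. They showed that the greedy algorithm is exact on node-weighted graphs with one trough. They also attributed the differences between easy and hard instances in their experiments to the number $t$ of troughs. We know of no published exact algorithm that exploits this number when $t\ge2$.

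The case of $t$ troughs contains the unweighted Steiner tree problem with $t$ terminals. To see this, give weight 0 to the terminals and weight 1 to the other nodes. There are then at most $t$ troughs, and a tree on $t+s$ nodes has weight $s$ exactly if it contains all terminals. A polynomial dependence on $t$ therefore cannot be expected.

Two further obstacles are absent from the Steiner tree problem. The first is the prescribed cardinality: a dynamic program that joins partial solutions can meet it falsely, by counting cheap nodes twice. The second is that an optimal tree may approach a trough without reaching it. Guessing how far it descends towards each trough costs a factor of up to $n^t$.

We overcome both obstacles and prove the following, with troughs defined for the general objective (1) in Section 2.

- A randomized algorithm solves (1) exactly in time $t^{O(t)}n^{O(1)}W\log^{O(1)}W$ (Theorem 2). For polynomially bounded weights this is a fixed-parameter algorithm in $t$. It then runs in polynomial time whenever $t=O(\log n/\log\log n)$.
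- For arbitrary integer weights, a randomized algorithm finds a $(1+\varepsilon)$-approximation in time $t^{O(t)}(n\varepsilon^{-1}\log W)^{O(1)}$ (Corollary 2).
- For arbitrary integer weights, a deterministic algorithm solves (1) exactly in time $t^{O(t)}n^{O(\log n)}\log^{O(1)}W$ (Theorem 3).

Several of our tools come from earlier work. Recursion over subsets of terminals is due to Dreyfus and Wagner [6]. Cancelling cycles in characteristic two by reversing them follows Björklund, Husfeldt and Taslaman [2] and, more closely, Wahlström [18], who sums determinants over orientations. Determinants that enumerate disjoint paths padded with cycles appear in [7], and determinants of walk matrices in [10]. Placing weights in exponents is familiar from exact matching [15]. What we add is the reduction of Sections 2 and 3, a determinant sum that enumerates padded trees, and the exchange argument of Section 5.

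Section 2 introduces a relaxation in which only part of the solution has to be connected. Section 3 shows that few instances of this relaxation suffice to solve (1). Section 4 solves the relaxation with randomization, and Section 5 solves it deterministically. Logarithms are binary, and $[v]:=\{1,\dots,v\}$.

## 2 Troughs, Basins and Padded Trees

Let $\ell(v)$ be the smallest weight of an edge at $v$. We call $h(v):=w(v)+\ell(v)$ the *height* of $v$, and write $h(S):=\sum_{v\in S}h(v)$.

**Definition 1** *An ordered pair $(u,u')$ of adjacent nodes is a* **descending arc** *if $w(uu')=\ell(u)$ and $w(u')\le w(u)$. A* **trough** *is a strong component of the digraph of descending arcs which no descending arc leaves.*

In the node-weighted case these are exactly the troughs of [3]. In the edge-weighted case with distinct weights they are the pairs of mutual nearest neighbours, one in each component of the nearest-neighbour graph.

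Two facts follow directly from the definitions.

(a) Attaching $v$ to a tree as a new leaf increases the weight by at least $h(v)$.

(b) If $(u,u')$ is descending, then $h(u')\le h(u)$. Attaching either node to the other as a new leaf increases the weight by at most $h(u)$.

**Lemma 1** *In polynomial time we can number the nodes $1,\dots,n$ by nondecreasing height and partition $V$ into sets $B_1,\dots,B_t$ with the following property. Every nonempty set $B_i\cap[v]$ is spanned by a tree whose edges come from descending arcs.*

Proof:

Choose one root in each trough. Every node has a descending path to a root. Sort the nodes by height, and break ties by the length of a shortest such path. Give each non-root the next node of a shortest such path as its parent. By (b), parents precede their children. Let $B_i$ consist of the $i$-th root and its descendants. Then $B_i\cap[v]$ is closed under taking parents. □

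We fix this numbering and call the sets $B_i$ *basins*. The next definition records, approximately, the first node of a solution in each basin it visits.

**Definition 2** *A* **frame** *consists of a nonempty set $I\subseteq[t]$ and, for each $i\in I$, a* **window** *$X_i$. A window is a nonempty intersection of $B_i$ with an interval of integers. We put*

$$H:=\bigcup_{i\in I}\{u\in B_i:u\ge\min X_i\},\qquad P(v):=\bigcup_{i\in I:\ \max X_i\le v}B_i\cap[v].$$

*The frame is* **safe** *if*

$$|H\cap[v]|\le|P(v)|\quad\text{for all }v\in V.\tag{2}$$

**Definition 3** *A* **padded tree** *for a frame is a pair $(T,F)$ such that:*

i) *$T$ is a tree in $G[H]$ that meets every window,*

ii) *$F\subseteq H\setminus V(T)$ and $|V(T)|+|F|=K$.*

*Its* **cost** *is $w(T)+h(F)$, with heights taken in $G$.*

The nodes of $F$ need not be connected to anything. For a safe frame this freedom is harmless.

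**Lemma 2** *Given a padded tree $(T,F)$ for a safe frame, we can construct in polynomial time a k-cardinality tree of $G$ of weight at most $w(T)+h(F)$.*

Proof:

Start with $C:=T$ and go through $F$ in increasing order. For each $v\in F$ we shall attach to $C$ a new leaf from $[v]$, at a cost of at most $h(v)$.

When $v$ is reached, $V(C)\cap[v]$ consists of $V(T)\cap[v]$ and one node for each earlier element of $F$. Hence

$$|V(C)\cap[v]|<|(V(T)\cup F)\cap[v]|\le|H\cap[v]|\le|P(v)|.$$

So there is an $i\in I$ with $\max X_i\le v$ such that $B_i\cap[v]$ is not contained in $V(C)$. This set meets $V(C)$, because it contains $X_i$. By Lemma 1, some descending arc inside $B_i\cap[v]$ has exactly one end in $C$. Attach the other end. By (b) this costs at most $h(v)$.

At the end $C$ has $K$ nodes. □

## 3 Window-Splitting-Algorithm (WSA)

We say that a frame *fits* a set $S\subseteq V$ if $S\subseteq H$ and $S$ meets every window. Frames whose windows are single nodes are safe, and one of them fits any given nonempty $S$. But there may be $(n/t)^t$ such frames.

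Condition (2) allows wider windows. Nodes that are skipped at the bottom of one basin count towards $P(v)$, and so they compensate for imprecision in later windows. We show that $O(\log n)$ halving steps in total, shared among all basins, give enough precision.

Fix a nonempty set $S$. Let $I:=\{i:S\cap B_i\ne\emptyset\}$ and $s_i:=\min(S\cap B_i)$ for $i\in I$. The *rank* of $u\in B_i$ is $|B_i\cap[u]|$. Choose the integer $\alpha_i\ge0$ such that the rank of $s_i$ is at least $2^{\alpha_i}$ and less than $2^{\alpha_i+1}$. Initially, let $X_i$ consist of all nodes of $B_i$ with rank in this range. Put $\rho_i:=2^{\alpha_i}-1$.

The windows will only shrink, and $X_i$ will always contain $s_i$. Thus at all times

$$|X_i|-1\ \le\ \rho_i\ \le\ |\{u\in B_i:u<\min X_i\}|.\tag{3}$$

For nonempty $J\subseteq I$, let $r(J)$ be the sum of the $\rho_i$ over all $i\in I$ with $s_i<\min_{j\in J}s_j$. We call the following procedure with $J=I$.

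- **INPUT:** A set $J\subseteq I$
- $N:=\bigcup_{i\in J}(X_i\setminus\{\max X_i\})$, $\ e(J):=|N|$
- **IF** $J\ne\emptyset$ and $e(J)>r(J)$ **THEN**
  - Let $z$ be the $\lceil e(J)/2\rceil$-th smallest node of $N$
  - $J^-:=\{i\in J:s_i\le z\}$, $\ J^+:=J\setminus J^-$
  - $X_i:=X_i\cap[z]$ for $i\in J^-$, and $X_i:=X_i\setminus[z]$ for $i\in J^+$
  - Call the procedure for $J^-$ (left call) and for $J^+$ (right call)
- **OUTPUT:** The windows $X_i$, $i\in J$

Algorithm 3.1: Window-Splitting-Algorithm (WSA)

The calls form an ordered binary tree. The number $e(J)$ always refers to the beginning of the call under consideration.

**Lemma 3** *WSA produces a safe frame that fits $S$.*

Proof:

The frame fits $S$ because $s_i\in X_i$ for all $i\in I$.

Fix a node $v$. Call $i\in I$ *complete* if $\max X_i\le v$, and *partial* if $\min X_i\le v<\max X_i$. Only basins of these two kinds meet $H\cap[v]$. The nodes of $H\cap[v]$ in complete basins lie in $P(v)$. This proves (2) if no index is partial.

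Windows that belong to different leaves of the recursion are separated by a splitting point $z$. Hence all partial indices belong to one leaf $J$. Their basins contribute at most $e(J)\le r(J)$ nodes to $H\cap[v]$.

Every index counted in $r(J)$ belongs to a leaf to the left of $J$, and is therefore complete. By (3), the basins of these indices contribute to $P(v)$ at least $r(J)$ nodes outside $H$. This proves (2). □

**Lemma 4** *At most $\lambda:=2\lfloor\log n\rfloor+2$ calls of WSA perform a split.*

Proof:

After a split, the set $N$ of the left call consists of nodes of the old $N$ that are smaller than $z$. That of the right call consists of nodes of the old $N$ that are larger than $z$. Hence $e(J^-),e(J^+)\le e(J)/2$.

A splitting call has $1\le e(J)\le n$. It suffices to show that, for each integer $b$, at most two splitting calls satisfy $2^b\le e(J)<2^{b+1}$.

Suppose there are three. Since $e$ is at least halved at every split, none is an ancestor of another. Their index sets $J_1,J_2,J_3$, listed from left to right, are therefore disjoint. Moreover, every index in $J_1\cup J_2$ is counted in $r(J_3)$. By (3),

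$$r(J_3)\ge e(J_1)+e(J_2)\ge2^{b+1}>e(J_3).$$

So the third call does not split, a contradiction. □

**Theorem 1** *In time $(4\log n)^{2t}n^{O(1)}$ we can deterministically list at most $16n^4(4\log n)^{2t}$ safe frames such that every nonempty $S\subseteq V$ is fitted by one of them.*

Proof:

A run of WSA can be replayed without knowing $S$. It is enough to know the shape of the recursion tree, the set $I$, and, for each $i\in I$, the exponent $\alpha_i$ and the leaf containing $i$. These data give the initial windows and all sets $J^-$ and $J^+$. Each splitting point is then computed from the current windows.

By Lemma 4 there are at most $4^\lambda\le16n^4$ shapes. For each basin there are at most

$$1+(\lfloor\log n\rfloor+1)(\lambda+1)\le(4\log n)^2$$

choices. Replay all combinations, and keep those that result in a safe frame. Lemma 3 shows that the list has the required property. □

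Since $(\ln n)^{2t}/(2t)!\le e^{\ln n}=n$, we have, for every constant $C$,

$$(C\log n)^{2t}\le (O(t))^{2t}\,n.\tag{4}$$

**Corollary 1** *To solve (1) it suffices to find a cheapest padded tree, if one exists, for each frame of Theorem 1.*

Proof:

Let $T$ be optimal for (1). Some listed frame fits $V(T)$, and $(T,\emptyset)$ is a padded tree for this frame. Hence the cheapest padded tree over all listed frames costs at most $w(T)$. Apply Lemma 2 to it. □

For the next two sections we fix a frame with $|H|\ge K$, and rename its windows $X_1,\dots,X_m$, where $m\le t$.

## 4 Tree-Determinant-Algorithm (TDA)

Call a padded tree *lean* if there are nodes $c_i\in X_i\cap V(T)$, $i\in[m]$, such that every leaf of $T$ is one of them. By (a), moving a leaf from $T$ to $F$ does not increase the cost. So if a padded tree exists, some cheapest one is lean.

If $m=1$, we may therefore take $T$ to be a single node of $X_1$ and $F$ to be the $K-1$ lowest other nodes of $H$. In the rest of this section we assume $m\ge2$.

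### 4.1 The Generating Polynomial

A *pattern* is a sequence of positive integers $d_1,\dots,d_p$ with $m\le p\le2m-2$ and $\sum d_i=2p-2$. There are $2^{O(m)}$ patterns. Fix one. We call the indices $i\in[p]$ *hubs*. The pairs $(i,j)$ with $j\in[d_i]$ are the *ports* of hub $i$, and $Q$ is the set of all ports.

A *pairing* is a partition $M$ of $Q$ into pairs. It defines a multigraph with $p-1$ edges on the hubs. If this multigraph is a tree, $M$ is a *tree pairing*.

A *placement* is a map $\varphi:Q\to H$ such that $\varphi(i,1)\in X_i$ for $i\le m$, and $\varphi(i,j)$ is adjacent to $\varphi(i,1)$ for all $i$ and all $j\ge2$.

We work in characteristic two with the following variables:

- $x_v$ and $a_{vv}$ for $v\in H$,
- $a_{uv}=a_{vu}$ for each edge $uv$ of $G[H]$,
- $y_{\pi,v}$ for $\pi\in Q$ and $v\in H$.

Let $A=(a_{uv})$, with zeros at distinct nonadjacent pairs, and let $D=\operatorname{diag}(x_v)$. The matrix

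$$\Gamma:=(\mathrm{Id}+DA)^{-1}D=\sum_{j\ge0}(DA)^jD$$

is a symmetric matrix of formal power series. Its entry $\Gamma(u,v)$ is the sum, over all walks from $u$ to $v$, of the product of the $x$- and $a$-variables along the walk. A walk may stay at a node by using a diagonal entry. We define

$$\mu(\varphi):=\prod_{\pi\in Q}y_{\pi,\varphi(\pi)}\prod_{i=1}^p\prod_{j=2}^{d_i}a_{\varphi(i,1)\varphi(i,j)},$$

$$\Psi_\varphi:=\sum_{M\text{ tree pairing}}\ \prod_{\{\pi,\pi'\}\in M}\Gamma(\varphi(\pi),\varphi(\pi')),$$

$$\Phi:=\det(\mathrm{Id}+DA)\sum_{\varphi}\mu(\varphi)\Psi_\varphi.\tag{5}$$

The walks in $\Psi_\varphi$ may overlap. The next lemma shows that all terms of (5) that count a node twice cancel.

**Lemma 5** *$\Phi$ is a polynomial of degree at most one in each $x_v$.*

Proof:

Fix $\varphi$. Let $\mathcal O$ be the family of sets $O\subseteq Q$ that contain no port of hub 1 and exactly one port of every other hub. For $O\in\mathcal O$ let

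$$\Gamma_O:=\big(\Gamma(\varphi(\pi),\varphi(\pi'))\big)_{\pi\in O,\ \pi'\in Q\setminus O},$$

a square matrix of order $p-1$. We claim that

$$\Psi_\varphi=\sum_{O\in\mathcal O}\det\Gamma_O.\tag{6}$$

Expand the determinants and use the symmetry of $\Gamma$. The product belonging to a pairing $M$ occurs once for each $O\in\mathcal O$ that contains exactly one port of every pair of $M$. Direct each pair away from its port in $O$. The sets $O$ in question then correspond to the orientations of the multigraph of $M$ in which hub 1 has outdegree zero and all other hubs have outdegree one. Here a loop has two orientations, distinguished by its ports.

A tree has exactly one such orientation. If the multigraph is not a tree, it contains a cycle, possibly of length one or two. Fix such a cycle. Outdegrees are at most one, so the cycle is directed in each of the orientations. Reversing it is an involution without fixed points, and the number of orientations is even. This proves (6).

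Now let $R$ and $R'$ be the matrices whose columns are the unit vectors of the nodes $\varphi(\pi)$, for $\pi\in O$ and $\pi\in Q\setminus O$ respectively. The Schur complement formula gives

$$\det(\mathrm{Id}+DA)\det\Gamma_O=\det\begin{pmatrix}\mathrm{Id}+DA&DR'\\R^{\mathsf T}&0\end{pmatrix}.$$

On the right, $x_v$ occurs only in row $v$, and there with degree at most one. Multiplying by $\mu(\varphi)$ and summing over $O$ and $\varphi$ proves the lemma. □

### 4.2 Monomials and Padded Trees

We give the variables weights. The variable $x_v$ has weight $w(v)$, and $a_{vv}$ has weight $\ell(v)$. For an edge $uv$, the variable $a_{uv}$ has weight $w(uv)$. The $y$-variables have weight zero. The weight of a monomial is the sum of the weights of its factors, counted with multiplicity.

**Lemma 6** *Every monomial of $\Phi$ of total degree $K$ in the $x$-variables determines a padded tree whose cost is at most the weight of the monomial. This padded tree can be read off from the set of variables that occur.*

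Proof:

The monomial arises in (5) in at least one way. So it is the product of the following factors:

- a term $\prod_{v\in F}x_va_{v\tau(v)}$ of the determinant, where $\tau$ is a permutation of a set $F\subseteq H$,
- a factor $\mu(\varphi)$,
- one walk for each pair of a tree pairing $M$.

By Lemma 5 no $x_v$ is repeated. The $p-1$ walks are therefore disjoint paths that avoid $F$.

At each hub, the edges in $\mu(\varphi)$ join the ends of the paths that use its ports. Since $M$ is a tree pairing, the union $T$ of these edges and the paths is connected. There are $\sum(d_i-1)=p-2$ such edges, counted with multiplicity, and they connect $p-1$ disjoint paths. Hence no edge is repeated and $T$ is a tree. It contains $\varphi(i,1)\in X_i$ for each $i\le m$, so $(T,F)$ is a padded tree.

The paths and $\mu(\varphi)$ together have weight $w(T)$. Each factor $x_va_{v\tau(v)}$ has weight at least $h(v)$. This gives the bound on the cost.

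Finally, consider the graph of all nodes and edges whose variables occur. The tree $T$ is the component of $\varphi(1,1)$ in this graph, and $F$ consists of the remaining nodes. □

**Lemma 7** *Let $(T,F)$ be a lean padded tree. For some pattern, $\Phi$ has a monomial of $x$-degree $K$ and weight $w(T)+h(F)$.*

Proof:

Let $c_1,\dots,c_m$ be as in the definition of a lean tree. They are distinct because the windows are disjoint. Let $c_{m+1},\dots,c_p$ be the other nodes of degree at least three in $T$. As $T$ has at most $m$ leaves, $p\le2m-2$. Suppressing all remaining nodes gives a tree on $c_1,\dots,c_p$. Hence the degrees $d_i$ of the $c_i$ form a pattern.

Root $T$ at a leaf. Put $\varphi(i,1):=c_i$ for all $i$. If $c_i$ is not the root, map the ports $(i,2),\dots,(i,d_i)$ bijectively to its children.

Deleting the edges in $\mu(\varphi)$ cuts $T$ into $p-1$ paths. Exactly two ports are mapped into each path, one to each end, where the ends may coincide. Pairing these ports gives a tree pairing $M_0$.

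Consider the product of $\mu(\varphi)$, the monomials of these paths, and $\prod_{v\in F}x_va_{vv}$. It has the stated degree and weight. We check that it arises in (5) only once.

The $y$-variables determine $\varphi$. After division by $\mu(\varphi)$, the only $a$-variables left belong to edges of the paths and to loops at $F$. So each walk stays in one path, which forces the pairing $M_0$. Since no node is repeated, each walk equals its path. The determinant must then supply the identity permutation of $F$. Thus the coefficient is one. □

### 4.3 Evaluation

Let $\mathbb F$ be a finite field of characteristic two and let $\xi$ be a new variable. Replace each $x$-variable of weight $\omega$ by $\beta\xi^{(n+1)\omega+1}$, and every other variable of weight $\omega$ by $\beta\xi^{(n+1)\omega}$. Here $\beta\in\mathbb F$ is chosen separately for each variable.

A monomial of $\Phi$ of weight $\omega$ and $x$-degree $K'$ receives the exponent $(n+1)\omega+K'$. Since $K'\le n$, the exponent determines both numbers. Padded trees cost at most $2nW$, so we compute in the ring

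$$\mathcal R:=\mathbb F[\xi]\big/\big(\xi^{(n+1)(2nW+1)}\big).$$

**Lemma 8** *The image of $\Phi$ in $\mathcal R$ can be computed with $3^pn^{O(1)}$ ring operations.*

Proof:

The matrix $\mathrm{Id}+DA$ is the identity modulo $\xi$. Gaussian elimination therefore has invertible pivots, and yields both the determinant and $\Gamma$.

For the sum in (5) we use a recursion in the manner of [6]. For hub $i$, let $c$ range over $X_i$ if $i\le m$ and over $H$ otherwise. For a function $f:H\to\mathcal R$ put

$$\langle f\rangle_{i,1,c}:=y_{(i,1),c}\,f(c),\qquad\langle f\rangle_{i,j,c}:=\sum_{u\in H:\ cu\in E}y_{(i,j),u}\,a_{cu}\,f(u)\quad(j\ge2).$$

Root every tree pairing at hub 1. For nonempty $N\subseteq\{2,\dots,p\}$, let $f_N(u)$ be the total contribution of all placed subtrees with hub set $N$ that hang from a port placed at $u$. We distinguish the top hub $i$, its position $c$, and its upward port $j$. This gives

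$$f_N(u)=\sum_{i\in N}\sum_c\sum_{j=1}^{d_i}\langle\Gamma(\cdot,u)\rangle_{i,j,c}\sum_{(N_l)}\prod_{l\ne j}\langle f_{N_l}\rangle_{i,l,c}.$$

The last sum ranges over the partitions of $N\setminus\{i\}$ into nonempty sets indexed by the other ports of $i$. In the same way,

$$\sum_\varphi\mu(\varphi)\Psi_\varphi=\sum_c\sum_{(N_l)}\prod_{l=1}^{d_1}\langle f_{N_l}\rangle_{1,l,c},$$

where the $N_l$ now partition $\{2,\dots,p\}$.

The sums over partitions are tabulated, in order of increasing set size, by adding one port at a time. For each choice of $i,j,c$ and each port this involves at most $3^p$ pairs of disjoint sets. □

- **INPUT:** A frame with $m\ge2$ windows
- **FOR** each pattern **DO**
  - Evaluate $\Phi$ with independent uniformly random values $\beta$
  - Find the least $\omega$ for which the coefficient of $\xi^{(n+1)\omega+K}$ is nonzero; if there is none, go to the next pattern
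  - **FOR** each variable **DO**
    - Set the variable to zero and evaluate again with fresh random values
    - **IF** this coefficient is now zero **THEN** restore the variable
  - Read off $(T,F)$ from the remaining variables, and keep it if it is a padded tree
- **OUTPUT:** The cheapest padded tree kept, if any

Algorithm 4.1: Tree-Determinant-Algorithm (TDA)

**Theorem 2** *Let $G$ have $t$ troughs and integer weights in $\{0,\dots,W\}$. There is a randomized algorithm that always returns a k-cardinality tree, and returns an optimal one with probability at least $1-2^{-n}$. Its running time is*

$$(O(\log n))^{2t}\,n^{O(1)}\,W\log^{O(1)}W,$$

*which is at most $(O(t))^{2t}\,n^{O(1)}\,W\log^{O(1)}W$. The implied constants are independent of $k$ and $t$.*

Proof:

Run TDA on all frames of Theorem 1, treating the case $m=1$ directly. Apply Lemma 2 to the cheapest result. If there is no result, return any k-cardinality tree.

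By Corollary 1 it suffices that one particular pass of the outer loop succeeds. This is the pass for a frame that has an overall cheapest lean padded tree, with the pattern given by Lemma 7.

Each coefficient tested is a polynomial in the values $\beta$. By the description in Lemma 6, its degree is at most $4n$. By the Schwartz–Zippel lemma [17], [20], a nonzero polynomial of this degree vanishes at a random point with probability at most $4n/|\mathbb F|$. A pass makes $O(n^2)$ tests. For a suitable field with $2^{O(n)}$ elements, all of them are correct with probability at least $1-2^{-n}$.

Assume they are correct. By Lemmas 6 and 7, $\omega$ is the cost of a cheapest padded tree. At the end of the pass some monomial of weight $\omega$ and $x$-degree $K$ survives. Every remaining variable occurs in this monomial, since otherwise it would not have been restored. Lemma 6 therefore yields a cheapest padded tree.

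With fast polynomial arithmetic, an operation in $\mathcal R$ takes time $n^{O(1)}W\log^{O(1)}W$. By Lemma 8, each frame needs $2^{O(t)}n^{O(1)}$ such operations. Theorem 1 and (4) give the stated bounds. □

A standard rounding argument removes the dependence on $W$ at the price of a small error.

**Corollary 2** *For $0<\varepsilon\le1$, a k-cardinality tree of weight at most $1+\varepsilon$ times the optimum can be found with probability at least $1-2^{-n}$ in time $(O(t))^{2t}(n\varepsilon^{-1}\log W)^{O(1)}$.*

Proof:

Applying a nondecreasing function to all weights preserves every descending arc. It therefore does not increase the number of troughs.

Try all candidates for the largest weight $w^*$ of a node or edge of an optimal tree, and keep the best result. If $w^*=0$, apply Theorem 2 to the weights $\min\{w,1\}$.

Otherwise put $\delta:=\varepsilon w^*/(2n)$ and use the weights $\min\{\lceil w/\delta\rceil,\ 2n\lceil w^*/\delta\rceil\}$. A tree has fewer than $2n$ nodes and edges. So the new optimum is below $2n\lceil w^*/\delta\rceil$, and a tree attaining it uses no truncated weight. The original weight of this tree exceeds the optimum by at most $2n\delta=\varepsilon w^*$, and $w^*$ is at most the optimum. □

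## 5 Layer-Exchange-Algorithm (LEA)

We now find a cheapest padded tree deterministically, in time polynomial in $\log W$. The method is a dynamic program that stores actual trees. Comparing them by weight would be incorrect, because the lighter one may overlap the rest of the solution. We derive a comparison that remains correct in the presence of overlaps.

### 5.1 Reduced Weights and Layers

Multiply all weights by $2^{n+1}$ and add $2^v$ to the weight of node $v$. A cheapest padded tree for the new weights is also cheapest for the old ones. Now $h$ is strictly increasing, and distinct node sets have distinct total heights modulo $2^{n+1}$.

For a rooted tree $Y$, let $g(Y)$ be the sum of $w(e_u)-\ell(u)$ over its non-root nodes $u$, where $e_u$ joins $u$ to its parent. All terms are nonnegative multiples of $2^{n+1}$.

Let $(T,F)$ be a padded tree, with $T$ rooted at $v_0$. Let $U:=H\setminus(V(T)\cup F)$ be the set of *unused* nodes. Then $|U|=q:=|H|-K$, and

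$$w(T)+h(F)=h(H)-\ell(v_0)+g(T)-h(U).\tag{7}$$

Suppose the root of $Y'$ is a node of $Y$. We define $Y\oplus Y'$ by keeping all parents in $Y$ and giving the other nodes of $Y'$ their parents in $Y'$. This is a tree on $V(Y)\cup V(Y')$ with the root of $Y$, and

$$g(Y\oplus Y')\le g(Y)+g(Y').\tag{8}$$

Assume that a padded tree exists. Fix a cheapest one, with tree $T^*$ and unused nodes $U^*=\{u_1<\dots<u_q\}$. Fix also a root of $T^*$ and nodes $c_i\in X_i\cap V(T^*)$.

If $q\ge1$, put $b:=\lfloor\log q\rfloor$. The algorithm guesses the nodes $u_1,u_2,u_4,\dots,u_{2^b}$, for which there are $n^{O(\log n)}$ possibilities. They divide $H$ into *layers*:

$$L_0:=H\cap[u_1],\qquad L_j:=\{v\in H:u_{2^{j-1}}<v\le u_{2^j}\}\ \ (1\le j\le b),\qquad L_{b+1}:=H\setminus[u_{2^b}].$$

For $1\le j\le b+1$ we have

$$|U^*\cap L_j|\ \le\ 2^{j-1}\ =\ |U^*\cap(L_0\cup\dots\cup L_{j-1})|.\tag{9}$$

From now on, all trees lie in $G[H]$ and avoid $u_1$. If $q=0$, we take the single layer $L_0=H$, and there is no node to avoid.

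### 5.2 Comparing Partial Solutions

The *trace* of a tree $Y$ is $V(Y)\setminus L_0$. A *key* of a rooted tree $Y$ consists of three items:

- its root,
- a set $J\subseteq[m]$ such that $Y$ meets $X_i$ for all $i\in J$,
- the numbers $|V(Y)\cap L_j|$ for $j\ge1$.

There are $2^mn^{O(\log n)}$ keys.

**Definition 4** *Let $Y$ and $Y'$ have the same key. From each set $(V(Y)\setminus V(Y'))\cap L_j$, $j\ge1$, select the $2^{j-1}$ highest nodes, or all nodes if there are fewer. Let $\sigma(Y,Y')$ be the total height of the selected nodes. We say that $Y$* **beats** *$Y'$ if*

$$g(Y)+\sigma(Y,Y')<g(Y')+\sigma(Y',Y).$$

A *piece* of $T^*$ consists of a node $v$ together with the full subtrees at some of its children. It is rooted at $v$, and its key uses the set $J$ of those $i$ for which it contains $c_i$.

**Lemma 9** *A piece $Y$ of $T^*$ beats every tree $Y'$ that has the same key and a different trace.*

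Proof:

Let $T_0$ be obtained from $T^*$ by deleting the non-root nodes of $Y$, and put $T':=T_0\oplus Y'$. Then $T'$ has the root of $T^*$ and meets every window. By (8),

$$g(T')\le g(T^*)-g(Y)+g(Y').\tag{10}$$

We transform $U^*$ into a set of $q$ nodes that avoids $T'$, treating the layers $j=1,2,\dots$ in turn. The keys agree, so the sets

$$Z:=(V(Y)\setminus V(Y'))\cap L_j\quad\text{and}\quad Z':=(V(Y')\setminus V(Y))\cap L_j$$

have the same size. Put $\nu:=\min\{|Z|,2^{j-1}\}$. The set $U^*\cap V(Y')\cap L_j$ is contained in $Z'$, because $U^*$ avoids $Y$. Together with (9), this shows that it has $\nu'\le\nu$ elements.

Remove these $\nu'$ nodes from the current set, and remove $\nu-\nu'$ further nodes from layers below $j$. Then insert the $\nu$ highest nodes of $Z$, none of which is present yet.

The removal is possible. Earlier steps changed only layers below $j$ and preserved the cardinality. By (9), the current set therefore has exactly $2^{j-1}\ge\nu$ nodes in those layers.

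Of the $\nu$ removed nodes, $\nu'$ lie in $Z'$ and the others are lower than every node of $Z'$. Their total height is thus at most that of the $\nu$ highest nodes of $Z'$. Summing over all layers, the final set $U'$ satisfies

$$h(U')\ge h(U^*)+\sigma(Y,Y')-\sigma(Y',Y).\tag{11}$$

The set $U'$ avoids $Y'$. For the layers $j\ge1$ this holds by construction, and in $L_0$ the only possible element of $U'$ is $u_1$. It also avoids $T_0$. Indeed, $U'\subseteq U^*\cup V(Y)$, and the only node shared by $Y$ and $T_0$ is the common root of $Y$ and $Y'$.

Hence $T'$ and the unused set $U'$ define a padded tree. Optimality and (7) give $g(T^*)-h(U^*)\le g(T')-h(U')$. With (10) and (11) we obtain

$$g(Y)+\sigma(Y,Y')\le g(Y')+\sigma(Y',Y).$$

Since the traces differ, the two values of $\sigma$ are the heights of two distinct node sets. They differ modulo $2^{n+1}$, so the inequality is strict. □

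### 5.3 The Dynamic Program

We keep a table with at most one tree for each key. A tree *offered* to a key is stored if the entry is empty or if the tree beats the current entry.

- **INPUT:** A frame
- **FOR** each guess of the layers **DO**
  - Start with an empty table
  - Offer every one-node tree $v$ with $J=\emptyset$, and also with $J=\{i\}$ if $v\in X_i$
  - **REPEAT** $n$ times
    - **FOR** all trees $Y,Y'$ stored at the start of the round, with adjacent roots $v,v'$ and disjoint index sets $J,J'$ **DO**
      - Let $Y_0$ be the edge $vv'$, rooted at $v$
      - Offer $(Y\oplus Y_0)\oplus Y'$ with index set $J\cup J'$
  - **FOR** each stored tree with $J=[m]$ and at most $K$ nodes **DO**
    - Complete it to a padded tree with the lowest remaining nodes of $H$
- **OUTPUT:** The cheapest padded tree found, if any

Algorithm 5.1: Layer-Exchange-Algorithm (LEA)

**Lemma 10** *LEA finds a cheapest padded tree in time $2^{O(m)}n^{O(\log n)}\log^{O(1)}W$.*

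Proof:

The time bound follows from the numbers of guesses and keys. Every output is a padded tree, so it suffices to consider the correct guess.

A *copy* of a piece $Y$ is a tree with the same key and trace whose value of $g$ is at most $g(Y)$. The function $\sigma$ depends only on traces, and it vanishes for equal traces. By Lemma 9, a copy of $Y$ therefore beats every tree with that key which is not a copy. Two trees cannot beat each other. Hence, once a copy has been offered, the entry holds a copy for the rest of the computation.

Copies of the one-node pieces are offered at the start. A larger piece with root $v$ consists of a smaller piece at $v$, the full subtree at a child $v'$, and the edge $vv'$. By (8), combining copies of these two parts gives a copy of the whole piece. By induction on the number of nodes, a copy of $T^*$ is stored after $n$ rounds.

This copy has the trace of $T^*$ and avoids $u_1$, so it avoids $U^*$. By (7), its cheapest completion is optimal. □

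Combining Lemma 10 with Theorem 1, Corollary 1 and (4), we obtain our last result.

**Theorem 3** *Let $G$ have $t$ troughs and integer weights in $\{0,\dots,W\}$. An optimal k-cardinality tree can be found deterministically in time $(O(t))^{2t}\,n^{O(\log n)}\log^{O(1)}W$.*

## 6 Conclusions

We have given a worst-case justification for the view of Blum and Ehrgott that troughs account for the difficulty of the k-cardinality tree problem. With polynomially bounded weights and randomization, the running time is a function of the number of troughs times a fixed polynomial. This holds on all graphs, for all cardinalities, and for node weights as well as edge weights. The bounds are theoretical, and the algorithms have not been implemented.

We have not obtained a fixed-parameter algorithm that is deterministic, nor one that is exact for weights written in binary. Theorem 3 misses both goals by the factor $n^{O(\log n)}$. The reduction in Theorem 1 is deterministic and does not depend on the size of the weights, so it would suffice to settle these questions for padded trees. It is also open whether $t^{O(t)}$ can be replaced by $2^{O(t)}$, as in the Steiner tree problem.

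## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. In *Proceedings of the 23rd Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 1747–1753, 2012.

[3] C. Blum and M. Ehrgott. Local search algorithms for the k-cardinality tree problem. *Discrete Applied Mathematics*, 128(2–3):511–540, 2003.

[4] J. Brimberg, D. Urošević, and N. Mladenović. Variable neighborhood search for the vertex weighted k-cardinality tree problem. *European Journal of Operational Research*, 171(1):74–84, 2006.

[5] J. Byrka, M. Lewandowski, and J. Spoerhase. Approximating node-weighted k-MST on planar graphs. arXiv:1801.00313, 2018.

[6] S.E. Dreyfus and R.A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.

[7] E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. arXiv:2304.02091, 2023.

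[8] U. Faigle and W. Kern. Computational complexity of some maximum average weight problems with precedence constraints. *Operations Research*, 42(4):688–693, 1994.

[9] M. Fischetti, H.W. Hamacher, K. Jörnsten, and F. Maffioli. Weighted k-cardinality trees: Complexity and polyhedral structure. *Networks*, 24:11–21, 1994.

[10] S. Fomin. Loop-erased walks and total positivity. *Transactions of the American Mathematical Society*, 353:3563–3583, 2001.

[11] N. Garg. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *Proceedings of the 37th Annual ACM Symposium on Theory of Computing*, pages 396–402, 2005.

[12] S. Gaspers. Monotone local search with sample-dependent running times. arXiv:2611.01774, 2026.

[13] M. Hajiaghayi and D. Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.

[14] J. Könemann, S. Sadeghian, and L. Sanità. An LMP O(log n)-approximation algorithm for node weighted prize collecting Steiner tree. arXiv:1302.2127, 2013.

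[15] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[16] R. Ravi, R. Sundaram, M.V. Marathe, D.J. Rosenkrantz, and S.S. Ravi. Spanning trees – short or small. *SIAM Journal on Discrete Mathematics*, 9(2):178–200, 1996.

[17] J.T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

[18] M. Wahlström. Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem. arXiv:1301.1517, 2013.

[19] G.J. Woeginger. Computing maximum valued regions. *Acta Cybernetica*, 10(4):303–315, 1992.

[20] R. Zippel. Probabilistic algorithms for sparse polynomials. In *Proceedings of EUROSAM 79*, pages 216–226. Springer, 1979.

[21] A 1.94281-approximation for k-MST. Preprint, arXiv:2612.22839, 2026.
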